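\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\1}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Monotone response in curved outcome spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bounds under monotone treatment response (MTR) rest on the fact that raising every unit's outcome raises the mean. Existing results for random objects secure this by assuming that the outcome space is flat. We ask which notions of monotonicity keep the property when the space is curved. For distributions on $\R^d$, $d\ge2$, under the Wasserstein metric, we find all closed preorders for which the MTR bound on the Fr\'echet mean is valid: either treatment is a pure location shift, or only mean vectors are compared. No choice of stochastic order therefore extends the univariate theory. For outcomes in a convex Riemannian manifold, the bound holds for all two-type populations if and only if the order comes from a parallel field of cones and curvature is nonpositive in the directions that the order signs. For covariance matrices under the Bures--Wasserstein metric, no nontrivial order is valid, and all that Loewner MTR implies about two distinct counterfactual means is the ranking of their traces.
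\end{abstract}
\maketitle

\section{Introduction}

Monotone treatment response (MTR) is a standard source of identifying power when treatment is not randomly assigned. The argument of Manski (1997) first bounds the missing potential outcomes unit by unit and then averages the inequalities. Kurisu, Okamoto and Otsu (2026) carry this argument, along with the monotone treatment selection (MTS) bounds of Manski and Pepper (2000), over to outcomes in a metric space. They assume that the space is isometric to a closed convex subset of $L^2$. The Fr\'echet mean is then an ordinary expectation and preserves coordinatewise inequalities. Their leading example is a univariate distribution, averaged in the Wasserstein metric and ordered by first-order stochastic dominance (FOSD).

Closely related outcome spaces, however, are curved. Examples are the joint distribution of wages and hours within a firm under the Wasserstein metric, covariance matrices under the Bures--Wasserstein or affine-invariant metric, and compositions under the spherical metric. In such spaces a given order may be lost in averaging. One might hope to repair this by choosing an order that suits the geometry. This raises a question that comes before sharpness: given the metric, for which orders is the MTR bound valid at all?

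This paper answers the question for multivariate Wasserstein spaces and for convex Riemannian manifolds. We assume only that the order is reflexive, transitive and closed. It need not be described by coordinates or test functions, or have any invariance. Our necessary conditions use only populations with two types of units, one of which does not respond to treatment.

There are three results. First, on a manifold the order must be generated by a parallel field of cones, and curvature then decides which bounds survive. Positive curvature in a direction that the order signs invalidates the MTR bound. Negative curvature preserves it but invalidates the MTR--MTS bound. Second, and this is the main result, for distributions in dimension two or more the only valid orders are location shifts and comparisons of mean vectors. Thus a valid restriction either holds the shape of the distribution fixed or says nothing about it. Finally, for covariance matrices under the Bures--Wasserstein metric, only trivial orders are valid, and we find exactly which pairs of means are consistent with MTR in the Loewner order.

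Earlier work on monotonicity of curved means treats particular orders. Lawson and Lim (2011) prove that the affine-invariant mean of positive definite matrices is Loewner monotone. Proposition~\ref{prop:smooth} contains their theorem, and borrows their use of the law of large numbers of Sturm (2003). Mostajeran and Sepulchre (2018) study other invariant cone fields on these matrices. The closest geometric result is that of Ivanov and Lytchak (2019), who characterize Busemann convex Finsler metrics by parallel norms and nonpositive curvature; Proposition~\ref{prop:smooth}(i) is an analogue for orders. Bhatia, Jain and Lim (2019) observe that the Bures--Wasserstein mean is not Loewner monotone, and Proposition~\ref{prop:cov} gives the full extent of this failure. For multivariate distributions, Cavagnari, Savar\'e and Sodini (2023) show that continuous geodesically convex functionals are convex along all couplings. This restricts orders defined by continuous geodesically affine functionals, but a valid order need not be of that kind, as the theorem of Lawson and Lim shows. We borrow their device of moving atoms without collisions. We also use the instability of barycenters near orthogonal two-point laws (see Carlier, Delalande and M\'erigot, 2024) and a form of the ``collapse to the mean'' of Bellini et al.\ (2021). We know of no earlier classification of the orders preserved by Wasserstein means.

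Section~\ref{sec:prelim} formulates the problem and Section~\ref{sec:gen} treats manifolds. Sections~\ref{sec:dist} and~\ref{sec:cov} treat multivariate distributions and covariance matrices, and Section~\ref{sec:conc} draws conclusions. Proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Orderings and Fr\'echet mean}

Let $(\cY,d_\cY)$ be a separable metric space. All random objects have finite second moments. We write $\E_\oplus[Y]$ for the minimizer of $\omega\mapsto\E[d_\cY^2(Y,\omega)]$ when it exists and is unique. If $Y$ equals $x$ with probability $1-p$ and $z$ with probability $p$, we write $[x,z]_p$ for this mean. In a geodesic space, the minimizers are then the points at fraction $p$ along the shortest paths from $x$ to $z$.

An \emph{ordering} $\preceq$ is a reflexive and transitive relation whose graph is closed in $\cY\times\cY$. Antisymmetry is not required, so some features of the outcome may be left unrestricted. An ordering is \emph{trivial} if it is equality or if it relates all pairs.

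\subsection{MTR bounds and compatibility}

Unit $i$ has potential outcomes $Y_i(t)\in\cY$, indexed by a finite set $\mathcal T\subset\R$. We observe the treatment $D_i$ and the outcome $Y_i=Y_i(D_i)$.

\begin{assumption}[MTR]
If $t_1\le t_2$, then $Y_i(t_1)\preceq Y_i(t_2)$ almost surely.
\end{assumption}

Suppose that all potential outcomes lie between known objects $\underline y$ and $\overline y$. Let $\underline Y_i(t)$ equal $Y_i$ if $D_i\le t$ and $\underline y$ otherwise. Let $\overline Y_i(t)$ equal $Y_i$ if $D_i\ge t$ and $\overline y$ otherwise. Written without coordinates, the MTR bounds are
\begin{equation}\label{eq:mtr}
\E_\oplus[\underline Y_i(t)]\preceq\E_\oplus[Y_i(t)]\preceq\E_\oplus[\overline Y_i(t)].
\end{equation}
Both imputed response functions satisfy MTR and reproduce the data. The two ends of \eqref{eq:mtr} are therefore attainable, and only validity is in doubt.

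For $\mathcal T=\{0,1\}$, the lower bound at $t=1$ needs no support limits and reads $\E_\oplus[Y_i]\preceq\E_\oplus[Y_i(1)]$. Suppose that a share $p$ of units is treated and has outcome $z$ under either treatment, while the untreated units would move from $x$ to $y$. The bound then becomes the first condition below.

\begin{definition}
An ordering is \emph{compatible} if
\[
x\preceq y\ \Longrightarrow\ [x,z]_p\preceq[y,z]_p
\]
for all $z\in\cY$ and $p\in(0,1)$ such that both means exist and are unique. It is \emph{strongly compatible} if $\E_\oplus[Y]\preceq\E_\oplus[Y']$ whenever $Y\preceq Y'$ almost surely and both means exist and are unique.
\end{definition}

Compatibility is thus necessary for the MTR bound to be valid in general, and strong compatibility is sufficient. The coordinatewise orderings of Kurisu et al.\ (2026) are strongly compatible.

\section{General framework}\label{sec:gen}

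We begin with smooth outcome spaces.

\begin{assumption}\label{as:smooth}
$\cY$ is a smooth finite-dimensional Riemannian manifold without boundary, and $d_\cY$ is its geodesic distance. Any two points are joined by a unique shortest geodesic, which depends smoothly on its endpoints.
\end{assumption}

Completeness is not assumed. Let $\log_xy$ be the initial velocity of the shortest geodesic that runs from $x$ to $y$ in unit time. Let $R$ be the curvature tensor and put $R_vu=R(u,v)v$. The operator $R_v$ is symmetric, and $\langle R_vu,u\rangle$ is the sectional curvature when $u,v$ are orthonormal.

A \emph{parallel cone field} assigns a closed convex cone $C_x\subseteq T_x\cY$ to each $x$, such that parallel transport along any piecewise smooth curve carries these cones onto one another. It splits the tangent space orthogonally into
\[
N_x=C_x\cap(-C_x),\qquad E_x=\operatorname{span}(C_x)\cap N_x^\perp,\qquad F_x=\operatorname{span}(C_x)^\perp.
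\]
The response is unrestricted along $N$, signed along $E$, and absent along $F$. Thus $N$ and $E$ play the roles of $\mathcal K_0$ and $\mathcal K_+\cup\mathcal K_-$ in Kurisu et al.\ (2026). For a binary treatment with $0<\mathbb P[D_i=1]<1$, MTS means that $\E_\oplus[Y_i(t)\mid D_i=0]\preceq\E_\oplus[Y_i(t)\mid D_i=1]$ for $t=0,1$.

\begin{proposition}\label{prop:smooth}
Suppose that Assumption~\ref{as:smooth} holds.
\begin{description}
\item[(i)] The compatible orderings are exactly the relations
\begin{equation}\label{eq:cone}
x\preceq y\iff\log_xy\in C_x,
\end{equation}
where $C$ is a parallel cone field such that
\begin{equation}\label{eq:curv}
\langle R_vu,u\rangle\le0\qquad\text{for all }x\in\cY,\ u\in E_x,\ v\in T_x\cY.
\end{equation}
\item[(ii)] If $\cY$ is also complete and nonpositively curved, every parallel cone field defines a strongly compatible ordering. The bounds \eqref{eq:mtr} are then valid and attained.
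\item[(iii)] In the setting of part (ii), with $\mathcal T=\{0,1\}$, the Manski--Pepper bound
\[
\E_\oplus[Y_i(1)]\preceq\E_\oplus[Y_i\mid D_i=1]
\]
holds in every population satisfying MTR and MTS if and only if \eqref{eq:curv} always holds with equality.
\end{description}
\end{proposition}

Flatness can therefore be relaxed under MTR alone. Once MTS is added, it is needed in every signed direction.

\begin{example}[Compositional outcomes]
Taking square roots maps positive compositions with at least three parts onto an open orthant of a sphere. All sectional curvatures are positive, so \eqref{eq:curv} forces $E=0$. A plane spanned by a vector of $N$ and a vector of $F$ would be flat, so one of these spaces is zero. Hence only trivial orderings are compatible with the spherical metric. Under the flat Aitchison metric, every closed convex cone of log-ratios gives a compatible ordering.
\end{example}

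\begin{example}[Covariance matrices]
Positive definite matrices of size at least two, with the metric $\|\log(A^{-1/2}BA^{-1/2})\|_F$, form a complete, nonpositively curved space that is not flat. Parallel transport acts by congruence and so preserves the positive semidefinite cone. For the Loewner order, the MTR bounds are therefore valid, whereas the MTR--MTS bound is not.
\end{example}

\section{Distributional outcomes}\label{sec:dist}

Let $\cX\subseteq\R^d$ be closed and convex with nonempty interior, for example $\R^d$ or a box of known support limits. Let $\cY=\mathcal P_2(\cX)$ be the set of laws on $\cX$ with finite second moments, with the Wasserstein metric
\[
d_\cY^2(\mu,\nu)=\min\{\E|X-X'|^2:X\sim\mu,\ X'\sim\nu\}.
\]
Write $M(\mu)$ for the mean vector of $\mu$, and $\mu+v$ for its translate by $v$.

For $d=1$ the Fr\'echet mean averages quantile functions. FOSD, second-order dominance and the dispersive order are then all strongly compatible. For $d\ge2$ the space is neither flat nor a smooth manifold, so Proposition~\ref{prop:smooth} does not apply. The next proposition is our main result.

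\begin{proposition}\label{prop:dist}
Let $d\ge2$. For an ordering on $\mathcal P_2(\cX)$, the following are equivalent.
\begin{description}
\item[(i)] It is compatible.
\item[(ii)] It is strongly compatible.
\item[(iii)] There is a closed convex cone $C\subseteq\R^d$ such that one of the following holds for all $\mu,\nu$:
\begin{align}
\mu\preceq\nu&\iff\nu=\mu+v\ \text{ for some }v\in C,\label{eq:shift}\\
\mu\preceq\nu&\iff M(\nu)-M(\mu)\in C.\label{eq:mean}
\end{align}
\end{description}
\end{proposition}

Under \eqref{eq:shift}, MTR assumes that treatment changes no unit's distribution except in location. Under \eqref{eq:mean}, it is an assumption about a vector of scalar outcomes. If a compatible ordering ranks even one pair of distributions of different shapes, it must regard all distributions with a common mean as equivalent. In particular, none of the multivariate FOSD, convex, supermodular or orthant orders is compatible. Strengthening or weakening them helps only when one of the two extreme cases is reached.

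The proof uses two features that are absent on the line. First, all couplings of two laws supported on orthogonal lines are optimal. An arbitrarily small share of responding units can break this tie, so a change in their shape has an effect of order one on the mean. Second, atoms can be moved around one another without colliding. A pattern of small displacements that is an improvement at one configuration of atoms is then an improvement at every configuration, however the displacements are assigned to the atoms.

\begin{remark}
For $d=1$, compatibility is the dual independence axiom of Yaari (1987). By Proposition~\ref{prop:dist}, a complete continuous preference that satisfies the same axiom in dimension $d\ge2$ depends only on the mean vector. The multivariate dual theory of Galichon and Henry (2012) avoids this conclusion because it mixes laws through a fixed reference distribution.
\end{remark}

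\subsection{Numerical illustration}

For FOSD the failure can be seen directly. Let $Y_i(0)$ be uniform on $\{(0,0),(1,1)\}$ for every unit. Treatment leaves the atom $(1,1)$ in place. It moves $(0,0)$ to $(2,0)$ for half of the units and to $(0,2)$ for the rest, so MTR holds. The two values of $Y_i(1)$ are translates of each other, and their Fr\'echet mean is uniform on $\{(1/2,3/2),(3/2,1/2)\}$. The mass that the Fr\'echet mean gives to $[1,\infty)^2$ thus falls from $1/2$ to $0$, although this mass falls for no unit. The example applies to any metric under which translates are averaged by averaging their locations, including the sliced and linearized Wasserstein metrics.

\section{Covariance outcomes}\label{sec:cov}

The proof of Proposition~\ref{prop:dist} uses singular distributions. We now show that the obstruction remains among nondegenerate Gaussian laws. Let $\mathrm{Sym}_m^+$ be the set of positive definite $m\times m$ matrices, and let $\mathrm{Sym}_{m,\varepsilon}^+$ be the subset on which $\lambda_{\min}\ge\varepsilon>0$. On centered Gaussian laws the Wasserstein metric becomes the Bures--Wasserstein metric
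\[
d_\cY^2(A,B)=\tr A+\tr B-2\Phi(A,B),\qquad\Phi(A,B)=\tr\big[(A^{1/2}BA^{1/2})^{1/2}\big].
\]
Write $A\le_LB$ if $B-A$ is positive semidefinite.

\begin{proposition}\label{prop:cov}
Let $m\ge2$ and use the Bures--Wasserstein metric.
\begin{description}
\item[(i)] Every compatible ordering on $\mathrm{Sym}_m^+$ or on $\mathrm{Sym}_{m,\varepsilon}^+$ is trivial.
\item[(ii)] Let $A,B\in\mathrm{Sym}_m^+$. There are random elements $Y_i(0)\le_LY_i(1)$ of $\mathrm{Sym}_m^+$ with $\E_\oplus[Y_i(0)]=A$ and $\E_\oplus[Y_i(1)]=B$ if and only if $A=B$ or $\tr A<\tr B$. At most $m+1$ types of units are needed.
\end{description}
\end{proposition}

For example, a treatment that weakly raises the variance of every portfolio for every unit can move the mean covariance matrix from $I_2$ to $\operatorname{diag}(2,10^{-6})$.

\section{Conclusion}\label{sec:conc}

We have classified the orderings under which the MTR bound survives Fr\'echet averaging. In complete, nonpositively curved convex manifolds, the bound extends to every parallel cone field. For multivariate Wasserstein means, it extends to no ordering that signs a change of shape. A researcher who wants such an ordering to pass to the mean must change the target, for instance to the mixture of the units' distributions, or to the average of their transport maps from a fixed reference law with the coordinatewise order on those maps. Our results concern the validity of bounds in the assumed order. We have not described the identified set that a given data distribution yields under an incompatible ordering.

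\appendix

\section{Admissible displacements}\label{sec:adm}

This appendix prepares the proof of Proposition~\ref{prop:dist}. Fix a compatible ordering on $\mathcal P_2(\cX)$, with $d\ge2$. After a translation and a dilation, the interior $\cX^\circ$ contains the closed ball of radius $2$ about the origin. Random vectors are defined on $(0,1)$ with Lebesgue measure, and $X\preceq X'$ refers to their laws. A random vector is \emph{simple} if it takes finitely many values, each with positive probability.

We use two standard facts. The Fr\'echet means of two laws with weights $1-p$ and $p$ are the laws of $(1-p)X+pZ$, where $(X,Z)$ is an optimal coupling (Villani, 2009, Chapter 7). If $Z$ is absolutely continuous, the optimal coupling is unique and has the form $X=\nabla\varphi(Z)$ with $\varphi$ convex (Brenier, 1991). In that case the mean is absolutely continuous, since $(1-p)\nabla\varphi+p\,\mathrm{id}$ has a Lipschitz inverse.

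Say that $Z$ \emph{selects} a simple vector $U$ if there are constants $c_u$ such that, almost surely, $U$ is the unique maximizer of $\langle Z,u\rangle-c_u$ over the values $u$ of $U$. Then $(U,Z)$ is the only optimal coupling of the two laws. Indeed, optimal couplings maximize $\E[\langle Z,U\rangle-c_U]$, and no other coupling attains the pointwise maximum.

Call a simple vector $\xi$ \emph{admissible} if $X\preceq X+s\xi$ whenever $s\ge0$, $X$ is simple, and both $X$ and $X+s\xi$ take values in $\cX^\circ$. The dependence between $X$ and $\xi$ is arbitrary.

\begin{lemma}\label{lem:adm}
Below, $X_0$ denotes a simple vector with values in $\cX^\circ$.
\begin{description}
\item[(i)] If $\xi$ is a function of $X_0$ and $X_0\preceq X_0+s\xi$ for all small $s>0$, then $\xi$ is admissible.
\item[(ii)] Admissible vectors form a convex cone. Admissibility depends only on the law, and it passes to simple uniform limits and to conditional expectations given a finite partition.
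\item[(iii)] Let $\xi$ be admissible with mean zero, and let $v_1\ne v_2$ be two of its values. Then $f\,(v_1-v_2)$ is admissible for every simple real random variable $f$ with mean zero.
\item[(iv)] If $U\preceq V$ are simple and both are selected by $X_0$, then $V-U$ is admissible. Any two finitely supported laws on $\cX$ have a coupling $(U,V)$ for which such an $X_0$ exists.
\end{description}
\end{lemma}

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:adm}]
\textit{Proof of part (i).}
Fix a simple $X$, and let $n$ be the number of cells of the partition generated by $(X_0,X)$. The vectors that are constant on these cells and take values in $\cX^\circ$ form a convex open subset of $\R^{dn}$. Let $\mathcal U$ consist of those with $n$ distinct values. It is obtained by deleting finitely many subspaces of codimension $d\ge2$, so it is connected and dense.

Let $X_1\in\mathcal U\cup\{X_0\}$, so that $\xi$ is a function of $X_1$. Let $r=r(X_1)$ be the minimum of $1$, the distances between distinct values of $X_1$, and their distances to the complement of $\cX^\circ$. Suppose that $\|X_2-X_1\|_\infty<r/8$ and $s\|\xi\|_\infty<r/4$, and put $Z=2X_2-X_1$. Then $Z$ takes values in $\cX$. Almost surely, $X_1$ is the unique point of its support nearest to $Z$, and the same is true of $X_1+s\xi$. Hence $Z$ selects both, with $c_u=|u|^2/2$. Compatibility with $p=1/2$ gives
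\begin{equation}\label{eq:spread}
X_1\preceq X_1+s\xi\ \Longrightarrow\ X_2\preceq X_2+s\xi/2.
\end{equation}

Let $\mathcal G$ be the set of $X_1\in\mathcal U$ such that $X_1\preceq X_1+s\xi$ for all small $s>0$. By \eqref{eq:spread} at $X_0$, it is nonempty. By \eqref{eq:spread} again, it is open, and the range of $s$ can be chosen locally uniformly. It is also closed in $\mathcal U$, because $r$ is continuous and positive there. Hence $\mathcal G=\mathcal U$.

If the segment from $X$ to $X+s\xi$ lies in $\mathcal U$, compactness and transitivity now give $X\preceq X+s\xi$. The points whose line in direction $\xi$ meets a deleted subspace lie in finitely many subspaces of codimension at least $d-1\ge1$. The general case follows by perturbing $X$ and using closedness.

\textit{Proof of part (ii).}
Nonnegative multiples of admissible vectors are admissible. For a sum $\xi+\xi'$, alternate the steps $s\xi/k$ and $s\xi'/k$, each $k$ times. For large $k$ all intermediate vectors take values in $\cX^\circ$. Uniform limits are handled by closedness. If $\xi$ is admissible and $\xi'$ has the same law, part (i) applies to $\xi'$ with $X_0=\epsilon\xi'$ for small $\epsilon>0$.

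For conditional expectations, we may therefore assume that the cells are intervals and that $\xi$ is a step function. Rotate each cell cyclically by the fraction $j/k$ of its length. This produces vectors $\xi_j$ with the law of $\xi$. The averages $k^{-1}\sum_{j=1}^k\xi_j$ are admissible. They are Riemann sums, and converge uniformly to the conditional expectation.

\textit{Proof of part (iii).}
Let $\xi$ take the values $v_j$ with probabilities $w_j$. For small $c>0$, construct $\xi'$ with
\[
\mathbb P[\xi'=v_j\mid f]=w_j+cf\,(\1\{j=1\}-\1\{j=2\}).
\]
Then $\xi'$ has the law of $\xi$, and $\E[\xi'\mid f]=cf\,(v_1-v_2)$. Apply part (ii).

\textit{Proof of part (iv).}
Selection by $X_0$ amounts to finitely many strict inequalities. For small $s>0$, the vector $Z=(X_0-sU)/(1-s)$ therefore selects $U$ and $V$ and takes values in $\cX$. Compatibility gives
\[
X_0=sU+(1-s)Z\preceq sV+(1-s)Z=X_0+s(V-U).
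\]
Since $U$ and $V$ are functions of $X_0$, part (i) applies.

For existence, let $G$ be uniform on the unit ball, and let $U=\nabla\varphi(G)$ and $V=\nabla\psi(G)$ have the given laws, with $\varphi,\psi$ convex. Then $G$ selects $U$, with $c_u$ equal to the convex conjugate $\varphi^*(u)$, because ties occur only on finitely many hyperplanes. Likewise $G$ selects $V$. Strict linear inequalities survive averaging, so $X_0=\E[G\mid U,V]$ selects both.
\end{proof}

The next proofs use the following facts (Kobayashi and Nomizu, 1963, Chapters II--IV). An orthogonal splitting of $T\cY$ into parallel subbundles makes the metric locally a product. Each subbundle is then preserved by every $R_v$, and planes spanned by vectors from different subbundles are flat. The product is global if $\cY$ is complete and simply connected. Finally, each $\exp(sR(u,w))$ is the parallel transport around some loop.

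For a parallel cone field, put $C'=C\cap E$. Then $C=N+C'$, and $C'$ contains no line and has nonempty interior in $E$. If $E\ne0$, let $e_x$ be the centroid of the intersection of $C'_x$ with the unit ball. The field $e$ is parallel and interior to $C'$ in $E$. In particular $R_ve=0$. Call $(a,b)\in C'_x\times E_x$ a \emph{contact pair} if $b\ne0$, $\langle b,\cdot\rangle\ge0$ on $C_x$, and $\langle a,b\rangle=0$. Every point $a$ of the relative boundary of $C_x'$ belongs to such a pair, and always $\langle e,b\rangle>0$.

\begin{lemma}\label{lem:contact}
Let $C$ be a parallel cone field.
\begin{description}
\item[(i)] If $\lambda$ is an eigenvalue of $R_v$ on $E_x$, some contact pair has $\langle R_va,b\rangle=-\lambda\langle e,b\rangle$.
\item[(ii)] Condition \eqref{eq:curv} holds if and only if $\langle R_va,b\rangle\ge0$ for all $v$ and all contact pairs.
\end{description}
\end{lemma}

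\begin{proof}[Proof of Lemma~\ref{lem:contact}]
Let $R_vu=\lambda u$ with $0\ne u\in E_x$. The line $e+\R u$ meets the relative boundary of $C'_x$ at some point $a$, and $R_va=\lambda(a-e)$. This proves part (i), and with it the ``if'' claim of part (ii).

Now assume \eqref{eq:curv} and fix a contact pair. For any $L=R(u,w)$, the function $s\mapsto\langle\exp(sL)a,b\rangle$ is nonnegative and vanishes at zero. Since $L$ is skew-symmetric, its first two derivatives give
\begin{equation}\label{eq:hol}
\langle La,b\rangle=0,\qquad\langle La,Lb\rangle\le0.
\end{equation}
The equality means that $R(a,b)=0$. By the Bianchi identity, $R(v,a)b=R(v,b)a$. The operator $v\mapsto R(v,a)b$ is therefore symmetric, and its quadratic form is $\langle R_va,b\rangle$.

Suppose that this operator has a unit eigenvector $v$ with eigenvalue $\lambda<0$. Taking $L=R(v,a)$ in \eqref{eq:hol} gives $\lambda\langle R_va,a\rangle\le0$, so $\langle R_va,a\rangle\ge0$. As $R_v$ is negative semidefinite on $E_x$, we get $R_va=0$. Then $\lambda=\langle R_va,b\rangle=0$, a contradiction.
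\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
\textit{Proof of part (i).}

\textit{Step 1 (The cones are parallel).}
Let $\preceq$ be compatible. Let $C_x^0$ be the set of $v$ such that $x\preceq\exp_x(sv)$ for all small $s>0$, and let $C_x$ be its closure. If $x\preceq y$, then $x=[x,x]_p\preceq[y,x]_p$ for all $p$, so $\log_xy\in C_x^0$. Hence $C_x$ contains the initial velocity of any smooth curve that starts at $x$ and stays in $U_x=\{y:x\preceq y\}$.

For $y$ near $x$, define $h_{x,y}=[\,\cdot\,,\exp_x(2\log_xy)]_{1/2}$. This map is smooth, preserves the ordering, and sends $x$ to $y$. Its differential at $x$ therefore maps $C_x$ into $C_y$.

Write $y=\gamma(s)$, where $\gamma(r)=\exp_x(rv)$ and $|v|=1$. The differential sends $a$ to $J(s)$, where $J$ is the Jacobi field along $\gamma$ with $J(0)=a$ and $J(2s)=0$. In a parallel frame, $J''=-R_{\dot\gamma}J$ and $J(r)=(1-r/(2s))a+O(s^2|a|)$. Thus, locally uniformly,
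\begin{equation}\label{eq:jacobi}
2J(s)=a+\int_0^{2s}\min\{r,2s-r\}\,R_{\dot\gamma}J(r)\,dr
=a+\tfrac12s^2R_va+O(s^3|a|).
\end{equation}
Divide a geodesic into $k$ equal pieces and compose the maps $2\,dh$ for these pieces. Each differs from parallel transport by $O(k^{-2})$, so the composition converges to parallel transport. Hence transport along geodesics maps the cones into one another, and reversing the geodesic shows that it maps them onto one another. General curves follow by approximation with broken geodesics.

\textit{Step 2 (The cones are convex and determine the ordering).}
Let $v,w\in C_x^0$ and $y_s=\exp_x(sv)$. For small $s$,
\[
x\preceq y_s=h_{x,y_s}(x)\preceq h_{x,y_s}(\exp_x(2sw)).
\]
The last curve has initial velocity $v+w$. Hence $C_x$ is convex.

We have proved the forward implication in \eqref{eq:cone}. Conversely, let $v=\log_xy\in C_x$, and let $V(z)$ be the transport of $v$ along the shortest geodesic from $x$ to $z$. For $z\in U_x$ we have $U_z\subseteq U_x$, so $V(z)\in C_z$ lies in the contingent cone of $U_x$ at $z$. By the theorem of Nagumo (1942), a closed set is forward invariant under a smooth vector field that lies in its contingent cone at each of its points. The geodesic from $x$ to $y$ is an integral curve of $V$, so $y\in U_x$.

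Finally, for a contact pair, \eqref{eq:jacobi} and $\langle J(s),b\rangle\ge0$ give $\langle R_va,b\rangle\ge0$. Lemma~\ref{lem:contact} yields \eqref{eq:curv}.

\textit{Step 3 (A maximum principle).}
Now let $C$ be any parallel cone field satisfying \eqref{eq:curv}. We claim that the differential of $[\,\cdot\,,z]_p$ maps $C$ into $C$. Let $J$ be a Jacobi field along a shortest geodesic $\gamma:[0,1]\to\cY$, with $J(0)\in C$ and $J(1)=0$. We must show that $J(p)\in C$.

The components of $J$ in $N$, $E$ and $F$ are Jacobi fields. Smoothness of $\log$ excludes conjugate endpoints, so the $F$-component is zero. It remains to treat the $E$-component $J_E$ when $E\ne0$. In a parallel frame, let $\epsilon\ge0$ be the least number such that
\[
a(p)=J_E(p)+\epsilon(2-p^2)e\in C'\qquad\text{for all }p\in[0,1].
\]
If $\epsilon>0$, then $a(0)$ and $a(1)$ are interior, so $a(p_0)$ is on the relative boundary for some $p_0\in(0,1)$. Complete it to a contact pair $(a(p_0),b)$. The function $\langle a(p),b\rangle$ has a minimum at $p_0$. By Lemma~\ref{lem:contact}(ii), however, its second derivative there is
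\[
-\langle R_{\dot\gamma}a(p_0),b\rangle-2\epsilon\langle e,b\rangle<0.
\]
Hence $\epsilon=0$, which proves the claim.

\textit{Step 4 (Sufficiency).}
Call a piecewise smooth curve $c$ on $[0,1]$ \emph{increasing} if $\dot c\in C$. By Step~3, each map $[\,\cdot\,,z]_p$ sends increasing curves to increasing curves. Taking $z=x=c(0)$ shows that $s\mapsto\exp_x(p\log_xc(s))$ is increasing. Divide its velocity by $p$ and let $p\to0$ to obtain $\frac{d}{ds}\log_xc(s)\in C_x$. By convexity, $\log_xc(1)\in C_x$.

Conversely, a geodesic with initial velocity in $C$ is increasing. Thus $\log_xy\in C_x$ if and only if some increasing curve runs from $x$ to $y$. The relation \eqref{eq:cone} is therefore transitive and compatible. It is reflexive, and it is closed because $\log$ and parallel transport are continuous.

\textit{Proof of part (ii).}
Applying compatibility twice gives $[x,z]_p\preceq[x',z']_p$ whenever $x\preceq x'$ and $z\preceq z'$. Let $(Y_k,Y'_k)$ be independent copies of a pair with $Y\preceq Y'$. Put $S_1=Y_1$ and $S_k=[S_{k-1},Y_k]_{1/k}$, and define $S'_k$ likewise. By induction, $S_k\preceq S'_k$.

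Assumption~\ref{as:smooth} makes $\cY$ contractible, so it is a Hadamard manifold. In such a space the Fr\'echet mean is unique, and $S_k\to\E_\oplus[Y]$ in probability (Sturm, 2003, Theorem 4.7). Closedness gives $\E_\oplus[Y]\preceq\E_\oplus[Y']$.

\textit{Proof of part (iii).}
Suppose that equality holds in \eqref{eq:curv}. Then $\cY=\R^k\times\cY_N\times\cY_F$, and means are computed factor by factor. The ordering requires that the first coordinates differ by an element of a fixed convex cone and that the third coordinates agree. On the first factor, the bound follows from the law of iterated expectations. On the third, MTS says that the two groups have the same mean, which is then the mean of their mixture.

Otherwise some $R_v$ with $|v|=1$ has a negative eigenvalue on some $E_x$. Lemma~\ref{lem:contact}(i) gives a contact pair with $\langle R_va,b\rangle>0$. Let $Y_i(0)=Y_i(1)$ and $\mathbb P[D_i=1]=1/2$. Give untreated units the outcomes $\exp_x(\pm sv)$ with equal probabilities, and treated units the outcome $y_\tau=\exp_x(\tau a)$, where $s,\tau>0$. The group means satisfy $x\preceq y_\tau$, so MTR and MTS hold.

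Let $\omega_\tau$ be the population mean, so that $\omega_0=x$. Let $H$ be the average of the Hessians at $x$ of the two functions $\frac12d_\cY^2(\cdot,\exp_x(\pm sv))$. The standard expansion of squared distance gives $H=I-\frac13s^2R_v+O(s^3)$. By the implicit function theorem applied to the first-order condition, $\dot\omega_0=(I+H)^{-1}a$. Hence
\[
\lim_{\tau\to0}\tau^{-1}\log_{\omega_\tau}y_\tau
=a-(I+H)^{-1}a=\tfrac12a-\tfrac1{12}s^2R_va+O(s^3).
\]
For small $s$ this vector has negative inner product with $b$, so it is not in $C_x$. Thus $\omega_\tau\not\preceq y_\tau$ for small $\tau$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dist}]
Clearly (ii) implies (i). Step~1 shows that (iii) implies (ii), and the remaining steps show that (i) implies (iii).

\textit{Step 1 (Sufficiency).}
Projection onto $\cX$ brings any outside point strictly closer to every point of $\cX$. The Fr\'echet objective therefore has the same minimizers over $\mathcal P_2(\cX)$ and over $\mathcal P_2(\R^d)$. Moreover,
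\[
d_\cY^2(\mu,\nu)=|M(\mu)-M(\nu)|^2+d_\cY^2\big(\mu-M(\mu),\,\nu-M(\nu)\big).
\]
It follows that $M(\E_\oplus[Y])=\E[M(Y)]$. It also follows that translating $Y$ by a random vector $v$ translates its Fr\'echet mean by $\E[v]$. Since $C$ is closed and convex, both \eqref{eq:shift} and \eqref{eq:mean} are strongly compatible.

From now on the ordering is compatible, and we use the conventions of Appendix~\ref{sec:adm}. Let $C$ be the set of admissible constant vectors. By Lemma~\ref{lem:adm}(ii), it is a closed convex cone. For $X$ with values in $\cX$, put $X^{(k)}=(1-1/k)\E[X\mid\mathcal F_k]$, where $\mathcal F_k$ is the $k$th dyadic partition. These vectors are simple, take values in $\cX^\circ$, and converge to $X$ in $L^2$. Closedness therefore gives
\begin{equation}\label{eq:const}
\mu\preceq\mu+v\qquad\text{whenever }v\in C\text{ and }\mu,\ \mu+v\in\mathcal P_2(\cX).
\end{equation}

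\textit{Step 2 (Orderings that rank only translates).}
Suppose that $X\preceq X+v$. We show that $v\in C$. Let $X'$ be simple and $s>0$, with $X'$ and $X'+sv$ in $\cX^\circ$. Let $Z$ have the law of $X'$ convolved with the uniform law on a small ball, and take $(X,Z)$ optimally coupled.

Put $\epsilon=s/k$. For large $k$ and $0\le j<k$, the vector $(Z+j\epsilon v)/(1-\epsilon)$ is absolutely continuous and takes values in $\cX$. It is optimally coupled with both $X$ and $X+v$. Compatibility gives
\[
\epsilon X+Z+j\epsilon v\preceq\epsilon X+Z+(j+1)\epsilon v.
\]
Chain these relations, let $k\to\infty$, and shrink the ball. We obtain $X'\preceq X'+sv$, so $v\in C$. Together with \eqref{eq:const}, this proves \eqref{eq:shift} if only translates are ranked.

\textit{Step 3 (Breaking a tie).}
Suppose instead that $\mu\preceq\nu$ and that $\nu$ is not a translate of $\mu$. Replace them by $[\mu,\rho]_p$ and $[\nu,\rho]_p$, with $\rho$ absolutely continuous. For small $p$ these are still not translates, so we may assume that $\mu$ and $\nu$ are absolutely continuous. Apply the Cram\'er--Wold theorem to the centered laws. It gives a unit vector $y$ such that the projections of $\mu$ and $\nu$ on $y$ are not translates. Choose a unit vector $x\perp y$.

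Fix $r\in\R$ and $q\in(0,1)$. We perform the following construction once with $X\sim\mu$ and once with $X\sim\nu$. Let $A$ be the event that $\langle x,X\rangle$ exceeds its median. Let $B$ be the event of probability $q$ on which $\langle y,X\rangle+r\1_A$ is largest. Denote the two resulting laws of $(x\1_A+y\1_B)/2$ by $\alpha$ and $\beta$. We claim that
\begin{equation}\label{eq:tie}
\alpha\preceq\beta.
\end{equation}

For small $\epsilon>0$, put $x_\epsilon=x+\epsilon ry$, and let $A_\epsilon$ be the event that $\langle x_\epsilon,X\rangle$ exceeds its median. Then $X$ selects $x_\epsilon\1_{A_\epsilon}/(1-\epsilon)$, whose law is the same in both constructions. By compatibility, the two laws of
\[
X_\epsilon=\epsilon X+x_\epsilon\1_{A_\epsilon}
\]
are ordered. Next, $\langle y,X_\epsilon\rangle=\epsilon(\langle y,X\rangle+r\1_{A_\epsilon})$ has no atoms. Let $B_\epsilon$ be the event of probability $q$ on which it is largest. Then $X_\epsilon$ selects $y\1_{B_\epsilon}$, whose law is again the same in both constructions. Hence the two laws of $(X_\epsilon+y\1_{B_\epsilon})/2$ are ordered.

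If real random variables converge in probability to an atomless limit, their distribution functions converge uniformly, and so their ranks converge in probability. Thus $\1_{A_\epsilon}\to\1_A$, and then $\1_{B_\epsilon}\to\1_B$, in probability as $\epsilon\to0$. Closedness proves \eqref{eq:tie}.

\textit{Step 4 (Detecting the difference in shape).}
The laws $\alpha$ and $\beta$ have the same mean. We choose $r$ and $q$ so that they differ. Let $Q_1$ and $Q_0$ be the quantile functions of $\langle y,X\rangle$ given $A$ and given $A^c$. Suppose that $Q_1(u)-Q_0(u')$ were the same under $\mu$ and $\nu$ for almost all $(u,u')$. Then passing from $\mu$ to $\nu$ would shift $Q_1$ and $Q_0$ by one common constant, contrary to the choice of $y$.

We can therefore choose $u,u'\in(0,1)$, at which all four quantile functions are continuous, and $r\in\R$ such that $Q_1(u)+r-Q_0(u')$ is positive under one law and negative under the other. Put $q=1-(u+u')/2$. Write
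\[
B^c=\{\langle y,X\rangle+r\1_A\le c\},\qquad u_1=\mathbb P[B^c\mid A],\qquad u_0=\mathbb P[B^c\mid A^c].
\]
Then $u_1+u_0=u+u'$.

Consider the law under which $Q_1(u)+r>Q_0(u')$. If $u_1\ge u$, then $c\ge Q_1(u)+r>Q_0(u')$. Continuity of $Q_0$ at $u'$ then gives $u_0>u'$, a contradiction. Hence $u_1<u$. Under the other law, the symmetric argument gives $u_0<u'$, that is, $u_1>u$. So $\alpha$ and $\beta$ give different masses to $x/2$.

\textit{Step 5 (All centered displacements are admissible).}
Let $\mathcal V$ be the set of $v\in\R^d$ such that $fv$ is admissible for every simple real $f$ with mean zero. It is a linear subspace. Lemma~\ref{lem:adm}(iv), applied to \eqref{eq:tie}, gives a nonzero admissible vector with mean zero. By Lemma~\ref{lem:adm}(iii), $\mathcal V$ contains some $v\ne0$.

Now let $y$ be any unit vector with $\langle y,v\rangle>0$, let $x\perp y$ be a unit vector, and let $\sigma$ be a symmetric random sign. For small $s>0$ we have $\sigma(x-sv)\preceq\sigma(x+sv)$. The left side selects $-\sigma y$ and the right side selects $\sigma y$, and these two vectors have the same law. Taking midpoints and letting $s\to0$ gives
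\[
\sigma(x-y)/2\preceq\sigma(x+y)/2.
\]
Both sides are selected by $\sigma x$. By Lemma~\ref{lem:adm}(iv), $\sigma y$ is admissible, and Lemma~\ref{lem:adm}(iii) gives $y\in\mathcal V$. Such vectors $y$ span $\R^d$, so $\mathcal V=\R^d$. Summing over coordinates shows that every simple vector with mean zero is admissible.

\textit{Step 6 (Conclusion).}
For any $X\sim\mu\in\mathcal P_2(\cX)$, Step~5 shows that each of $X^{(k)}$ and $\E[X^{(k)}]$ precedes the other. By closedness, $\mu\preceq\delta_{M(\mu)}\preceq\mu$. Finally, Lemma~\ref{lem:adm}(iv) and \eqref{eq:const} show that $\delta_a\preceq\delta_b$ if and only if $b-a\in C$. Transitivity gives \eqref{eq:mean}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cov}]
We use the following facts (Agueh and Carlier, 2011; Takatsu, 2011; Bhatia et al., 2019). The space $\mathrm{Sym}_m^+$ satisfies Assumption~\ref{as:smooth}. The map $G\mapsto GG^\top$ from invertible matrices with the Frobenius metric is a Riemannian submersion onto it, with horizontal vectors $SG$ for symmetric $S$. The mean of finitely many $Y_j\in\mathrm{Sym}_m^+$ with weights $w_j$ is the unique positive definite solution of
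\begin{equation}\label{eq:fixed}
\Sigma=\sum_jw_j(\Sigma^{1/2}Y_j\Sigma^{1/2})^{1/2}.
\end{equation}

\textit{Proof of part (i).}
Equation \eqref{eq:fixed} and operator monotonicity of the square root give $\lambda_{\min}(\Sigma)^{1/2}\ge\sum_jw_j\lambda_{\min}(Y_j)^{1/2}$. Hence the interior of $\mathrm{Sym}_{m,\varepsilon}^+$ also satisfies Assumption~\ref{as:smooth}. Averaging with an interior point of small weight turns any ranked pair of distinct matrices into such a pair in the interior. By closedness, it suffices to prove triviality on the interior.

Represent tangent vectors by the symmetric matrices $S$ above. By the formula of O'Neill (1966), the curvature of the plane spanned by $S$ and $T$ is a positive multiple of the squared norm of the vertical part of $(TS-ST)G$. It is thus nonnegative, and it vanishes exactly when $S$ and $T$ commute.

Suppose that the tangent bundle is an orthogonal sum of two nonzero parallel subbundles. At any point, every matrix in one summand commutes with every matrix in the other. Suppose that the summands contain nonscalar matrices $S$ and $T$, respectively, and diagonalize these simultaneously. Since neither diagonal is constant, there are $j,k$ with $S_{jj}\ne S_{kk}$ and $T_{jj}\ne T_{kk}$. Every matrix that commutes with $S$ or with $T$ has zero $(j,k)$ entry. The summands then fail to span the symmetric matrices, a contradiction.

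So one summand is $\R I$. As the total dimension is at least three, this is the same summand at every point. But this line field is not parallel. The matrices $\operatorname{diag}(a_1^2,\dots,a_m^2)$ form a totally geodesic submanifold that is Euclidean in the coordinates $a$, and there the field is $\R a$.

No such splitting therefore exists, and one of $N,E,F$ is the whole tangent bundle. It is not $E$, by \eqref{eq:curv} and the presence of positive curvature. Proposition~\ref{prop:smooth}(i) shows that the ordering is trivial.

\textit{Proof of part (ii).}
The mean $A$ of $Y_i(0)$ maximizes $2\E[\Phi(\Sigma,Y_i(0))]-\tr\Sigma$. Optimizing over scalar multiples of $A$ shows that the maximum equals $\tr A$. The same holds for $B$ and $Y_i(1)$. Since $\Phi(A,\cdot)$ is strictly increasing in the Loewner order,
\[
\tr B\ge2\E[\Phi(A,Y_i(1))]-\tr A\ge2\E[\Phi(A,Y_i(0))]-\tr A=\tr A.
\]
The second inequality is strict unless $Y_i(0)=Y_i(1)$ almost surely, in which case $A=B$.

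Conversely, the case $A=B$ is immediate, so let $\tr A<\tr B$. Choose an orthonormal basis $e_1,\dots,e_m$ in which $B-A$ has constant diagonal. Then $A_{jj}<B_{jj}$ for all $j$. Choose $\eta\in(0,1)$ with $A_{jj}\le(1-\eta)^2B_{jj}$ for all $j$. Then choose $\theta\in(0,1)$ such that $\eta^2B-\theta^2A$ is positive definite. For $\kappa\ge0$ and $j=1,\dots,m$, put
\[
U_j=(1-\theta)^2A_{jj}e_je_j^\top+\kappa I\ \le_L\ V_j=(1-\eta)^2B_{jj}e_je_j^\top+\kappa I.
\]
Let $S_j=A^{-1/2}(A^{1/2}U_jA^{1/2})^{1/2}A^{-1/2}$, the unique positive semidefinite solution of $S_jAS_j=U_j$. Define $T_j$ in the same way by $T_jBT_j=V_j$. Put
\[
S_0=I-\sum_{j=1}^mS_j,\qquad T_0=I-\sum_{j=1}^mT_j,\qquad U_0=S_0AS_0,\qquad V_0=T_0BT_0.
\]
At $\kappa=0$ we have $S_j=(1-\theta)e_je_j^\top$ and $T_j=(1-\eta)e_je_j^\top$ for $j\ge1$, so $S_0=\theta I$ and $T_0=\eta I$. By continuity, $S_0$, $T_0$ and $V_0-U_0$ are positive definite for small $\kappa>0$.

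Fix such a $\kappa$, and let $(Y_i(0),Y_i(1))$ equal $(m+1)^2(U_j,V_j)$ with probability $1/(m+1)$ for $j=0,\dots,m$. All outcomes are positive definite and MTR holds. For $Y_i(0)$, the right side of \eqref{eq:fixed} at $\Sigma=A$ is $\sum_{j=0}^mA^{1/2}S_jA^{1/2}=A$. Hence $\E_\oplus[Y_i(0)]=A$, and likewise $\E_\oplus[Y_i(1)]=B$.
\end{proof}

\section*{References}
{\small\parindent0pt\parskip3pt

Agueh, M. and Carlier, G. (2011). Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.}, 43, 904--924.

Bellini, F., Koch-Medina, P., Munari, C. and Svindland, G. (2021). Law-invariant functionals that collapse to the mean. \emph{Insurance Math. Econom.}, 98, 83--91.

Bhatia, R., Jain, T. and Lim, Y. (2019). On the Bures--Wasserstein distance between positive definite matrices. \emph{Expo. Math.}, 37, 165--191.

Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.}, 44, 375--417.

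Carlier, G., Delalande, A. and M\'erigot, Q. (2024). Quantitative stability of barycenters in the Wasserstein space. \emph{Probab. Theory Related Fields}, 188, 1257--1286.

Cavagnari, G., Savar\'e, G. and Sodini, G. E. (2023). A Lagrangian approach to totally dissipative evolutions in Wasserstein spaces. arXiv:2305.05211.

Galichon, A. and Henry, M. (2012). Dual theory of choice with multivariate risks. \emph{J. Econom. Theory}, 147, 1501--1516.

Ivanov, S. and Lytchak, A. (2019). Rigidity of Busemann convex Finsler metrics. \emph{Comment. Math. Helv.}, 94, 855--868.

Kobayashi, S. and Nomizu, K. (1963). \emph{Foundations of Differential Geometry}, Vol.~I. Interscience.

Kurisu, D., Okamoto, Y. and Otsu, T. (2026). Monotone response for random objects. arXiv:2608.00772.

Lawson, J. and Lim, Y. (2011). Monotonic properties of the least squares mean. \emph{Math. Ann.}, 351, 267--279.

Manski, C. F. (1997). Monotone treatment response. \emph{Econometrica}, 65, 1311--1334.

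Manski, C. F. and Pepper, J. V. (2000). Monotone instrumental variables: With an application to the returns to schooling. \emph{Econometrica}, 68, 997--1010.

Mostajeran, C. and Sepulchre, R. (2018). Ordering positive definite matrices. \emph{Inf. Geom.}, 1, 287--313.

Nagumo, M. (1942). \"Uber die Lage der Integralkurven gew\"ohnlicher Differentialgleichungen. \emph{Proc. Phys.-Math. Soc. Japan}, 24, 551--559.

O'Neill, B. (1966). The fundamental equations of a submersion. \emph{Michigan Math. J.}, 13, 459--469.

Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. \emph{Contemp. Math.}, 338, 357--390.

Takatsu, A. (2011). Wasserstein geometry of Gaussian measures. \emph{Osaka J. Math.}, 48, 1005--1026.

Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.

Yaari, M. E. (1987). The dual theory of choice under risk. \emph{Econometrica}, 55, 95--115.
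\par}
\end{document}
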